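# RANK LOCK-OUT: ORTHONORMAL RANK-ONE ATOMS CAN FORCE EVERY NEW ORTHOGONAL RESIDUAL TO HAVE RANK Ω(√n)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We construct memories of orthonormal rank-one matrices that leave almost all of weight space free, yet admit no low-rank update exactly orthogonal to them. For $n\ge4096\rho^2$, we give at most $61\rho^{2/3}n^{5/3}$ such $n\times n$ matrices whose orthogonal complement is nonzero and contains no nonzero matrix of rank at most $\rho$. Any fixed fraction of the dimensions therefore suffices to force rank $\Omega(\sqrt n)$. In tall $o\times i$ layers, with $o\ge i^3$ and $i\ge16\rho^2$, the smallest such memory has between $\rho o$ and $61\rho^2o$ members. These examples limit the continual learner COLORS, whose guarantee bounds the rank of the trained factor but not that of the stored residual. In the worst case, the guarantee cannot be extended to stored residuals of rank up to $\sqrt n/\ln^4n$, even for incoherent rank-one tasks. The construction also gives unextendible product bases whose complements contain only vectors of Schmidt rank $\Omega(\sqrt n)$. We know of no earlier example that excludes Schmidt rank two.

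## 1 INTRODUCTION AND BACKGROUND

A common way to protect old tasks during low-rank adaptation (Hu et al., 2022) is to keep new updates orthogonal to them (Wang et al., 2023; Liang & Li, 2024). COLORS (Anonymous, 2026) makes this constraint exact. Its memory consists of orthonormal rank-one *atoms*, which all tasks may reuse, and private *residuals*. A new residual must be Frobenius-orthogonal to everything in the memory, and it is meant to be stored at low rank.

The learning bound of COLORS covers only part of this design. It applies to residuals obtained by projecting a rank-$\rho$ factor away from the memory, and its authors note that the projection can raise the rank. One would like the same bound for residuals that are both orthogonal and of low rank. A dimension count is encouraging: if the memory fills one percent of weight space, a nearby admissible matrix exists for almost every target. The question is whether any admissible matrix has low rank.

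For rank one, the answer can be no. This is the phenomenon of *unextendible product bases* (Bennett et al., 1999). In the standard examples, however, rank two is already enough to escape. Non-orthogonal rank-one matrices can exclude any given rank (Forbes & Shpilka, 2012), but they do not form a valid memory.[^1]

We show that orthonormal ones can exclude every rank up to a constant times $\sqrt n$, while occupying an arbitrarily small constant fraction of weight space. We call this **rank lock-out**. The obstruction affects every possible next task, and it does not depend on the training procedure. We also determine how early lock-out can occur in tall layers, up to a factor $O(\rho)$.

[^1]: Appendix B compares our result with earlier work and credits the ideas we use.

## 2 CONSTRUCTION: RANK LOCKS

We first define the object we want. We then choose three ingredients and combine them by tensor products.

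### 2.1 Memories and Locks

Fix a layer $\mathbb R^{o\times i}$ with inner product $\langle X,Y\rangle_F=\operatorname{tr}(X^\top Y)$. An *atom* is a matrix $uv^\top$ with $u,v$ unit vectors. An orthonormal family of atoms *blocks rank $\rho$* if no nonzero matrix of rank at most $\rho$ is orthogonal to all its members.

A complete basis blocks every rank, for the trivial reason that nothing is left. We call a family a **$\rho$-lock** if it blocks rank $\rho$ and has fewer than $oi$ members. We write $N_\rho(o,i)$ for the least size of a $\rho$-lock.

A lock is a valid COLORS memory, however it is divided into shared atoms and stored residuals. The stored residuals then have rank one and pairwise coherence zero.

### 2.2 Bases, Splittings and Tags

Fix integers $\rho\ge1$ and $q\ge2$, and set

$$h=2\rho,\qquad p=qh,\qquad K=4q^2\rho,\qquad k=(q-1)^2+1. \tag{1}$$

Choose integers $m,m'\ge2K$. There are $qm$ *row labels* $a$, divided into $q$ classes of size $m$. There are $qm'$ *column labels* $b$, divided into $q$ classes of size $m'$. We denote their classes by $\alpha(a),\beta(b)\in[q]$. All random choices below are independent.

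**Bases.** For each row class, draw a uniformly random orthonormal basis of $\mathbb R^m$ and index its vectors $e_a$ by the labels in that class. Draw $e'_b\in\mathbb R^{m'}$ in the same way for the column classes.

**Splittings.** For each row label $a$, draw a uniformly random orthogonal decomposition of $\mathbb R^p$ into $q$ subspaces of dimension $h$. Call the projections $P_a^1,\dots,P_a^q$. For each column label $b$, draw $Q_b^1,\dots,Q_b^q$ in the same way.

**Tags.** Choose unit vectors $w_{\alpha\beta}\in\mathbb R^k$, for $\alpha,\beta\in[q]$, such that

- any $k$ of them span $\mathbb R^k$;
- $w_{\alpha\beta}\perp w_{\alpha'\beta'}$ whenever $\alpha\ne\alpha'$ and $\beta\ne\beta'$.

Such vectors exist by Proposition S1. For $q=2$, take $w_{11},w_{22}$ to be the coordinate vectors of the plane and $w_{12},w_{21}$ the two diagonals.

### 2.3 Cells and Atoms

Each pair $(a,b)$ defines a *cell*. Write $P_{ab}=P_a^{\beta(b)}$ and $Q_{ab}=Q_b^{\alpha(a)}$, and identify $\mathbb R^{p^2}$ with $\mathbb R^{p\times p}$. The cell has one left vector and an $h^2$-dimensional space of right vectors:

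$$u_{ab}=e_a\otimes e'_b\otimes w_{\alpha(a)\beta(b)},\qquad V_{ab}=\{P_{ab}fQ_{ab}: f\in\mathbb R^{p\times p}\}. \tag{2}$$

The family $\mathcal F$ contains the atoms $u_{ab}v^\top$, where $v$ runs over an orthonormal basis of $V_{ab}$ and $(a,b)$ runs over all cells. They lie in a layer with $o=kmm'$ and $i=p^2=4q^2\rho^2$.

**Proposition 1 (Orthonormal by construction).** *The family $\mathcal F$ is orthonormal and has exactly $oi/k$ members.*

All proofs are in Appendix C.

## 3 WHEN DOES ORTHOGONAL LEARNING RUN OUT OF ROOM? A CAPACITY ANALYSIS

### 3.1 Excluding Every Low-Rank Residual

**Theorem A (Rank lock-out).** *With the parameters of Sec. 2.2, the family $\mathcal F$ is a $\rho$-lock with probability one. Its orthogonal complement contains a nonzero matrix of rank at most $2q\rho$.*

The second statement shows that our analysis of this family is sharp up to a factor $2q$.

The proof has two parts. **Localization** uses the rank bound. A rank-$\rho$ matrix has only $\rho$ dimensions in its row space, which is too few to avoid the random splittings in many unrelated cells. It must therefore vanish outside a few rows and columns of cells. **Counting** then isolates one row label and one column label. Each can hide the matrix from $q-1$ tags. This leaves $q^2-2(q-1)=k$ tags, exactly enough to span the tag space and force the matrix to zero.

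### 3.2 How Many Stored Directions Suffice

**Theorem B (Size of the smallest lock).** *If $o\ge4096\rho^2$ and $i\ge16\rho^2$, then a $\rho$-lock exists in $\mathbb R^{o\times i}$, and*

$$\rho\max(o,i)\;\le\;N_\rho(o,i)\;\le\;40\rho^2o+21\rho^{2/3}o^{2/3}i .$$

*Moreover:*

1. *If $n\ge4096\rho^2$, then $N_\rho(n,n)\le61\rho^{2/3}n^{5/3}$.*
2. *If $i\ge16\rho^2$ and $o\ge i^3$, then $\rho o\le N_\rho(o,i)\le61\rho^2o$.*
3. *If $n\ge(16\rho^2)^4$, then $N_\rho(n,n)=O(\rho^4n^{3/2})$, with an absolute constant.*

Part 1 says that, for $0<\epsilon<1$, an $\epsilon$-fraction of the dimensions can exclude every rank up to $(\epsilon/61)^{3/2}\sqrt n$. Part 2 is tight for fixed $\rho$. The number of directions that can always be stored before lock-out is then $\Theta(o)$, although the layer has $oi$ dimensions.

## 4 CONSEQUENCES

### 4.1 Incoherence Does Not Control the Stored Rank

Divide a lock into shared atoms and stored residuals. Let $S\gamma$ denote a combination of the shared atoms. Let $\mathcal W$ be the orthogonal complement of the whole lock, with projection $P_{\mathcal W}$. As in the learning bound of COLORS, the memory is held fixed while the next task is learned.

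**Corollary 1 (Trained rank versus stored rank).** *Let $n\ge4096\rho^2$, and take the lock of Theorem B(1), of size $N$. Put $\eta=2\ln(5N)\sqrt N/n$ and suppose $\eta<1$. There is a rank-one target $D^*$ of unit Frobenius norm such that:*

1. *its inner product with each member of the lock is at most $\eta/\sqrt N$ in absolute value;*
2. *some adapter $S\gamma+P_{\mathcal W}(d)$ with $\operatorname{rank}d=1$ is within Frobenius distance $\eta$ of $D^*$;*
3. *every adapter $S\gamma+R$ with $R\in\mathcal W$ and $\operatorname{rank}R\le\rho$ is at distance at least $\sqrt{1-\eta^2}$ from $D^*$.*

*If $\rho\le\sqrt n/\ln^4n$, then $\eta\to0$ as $n\to\infty$.*

This is a very favorable instance for the COLORS bound. The Gram matrix of the earlier residuals is the identity, and the coherence $\mu$ satisfies $\mu\sqrt N\to0$. The hypothesis class of COLORS contains a nearly exact solution, in agreement with its bound. Yet a learner that stores a residual of rank at most $\rho$ does asymptotically no better than returning zero.

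Appending an atom does not help if the whole lock is the shared basis, since no further atom is orthogonal to it. It is also ruled out once the basis has reached its cap. Under idealized training, the COLORS algorithm itself can be driven into this second state (Proposition S5).

### 4.2 Unextendible Product Bases

The Schmidt rank of a vector in $\mathbb C^n\otimes\mathbb C^n$ is its rank as a matrix.

**Corollary 2 (Highly entangled complements).** *If $n\ge16384\rho^2$, there is an incomplete orthonormal set of product vectors in $\mathbb C^n\otimes\mathbb C^n$ such that every nonzero vector orthogonal to it has Schmidt rank greater than $\rho$.*

The normalized projection onto this complement is a state with positive partial transpose (Bennett et al., 1999). Every nonzero vector in its range has high Schmidt rank.

## 5 DISCUSSION AND LIMITATIONS

Our examples are worst-case and need long streams. The lower bound in Theorem B rules out lock-out at the scale of the COLORS experiments, which use 16 tasks and at most 48 atoms. Our results also concern exact orthogonality. We prove no quantitative bound for learners that tolerate a small overlap with the memory.

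Two gaps remain. The largest rank that can be locked in an $n\times n$ layer lies between $\lfloor\sqrt n/64\rfloor$ and $n-1$, and we do not determine its order. For fixed $\rho\ge2$, the smallest lock in a square layer has size between $\Omega(n)$ and $O(n^{3/2})$.

## A APPENDIX ORGANIZATION

1. **Related work.** Appendix B describes the closest results and the sources of our techniques.
2. **Proofs.** Appendix C proves all statements, starting from the standard facts it needs.

## B RELATED WORK

**Orthogonal continual adaptation.** O-LoRA and InfLoRA constrain the factors of successive adapters (Wang et al., 2023; Liang & Li, 2024), and Share maintains common factor subspaces (Kaushik et al., 2026). COLORS constrains the full update, so each stored direction costs only one linear condition. Its own capacity lower bound concerns tasks that overlap the memory. Ours applies to tasks with vanishing overlap.

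**Unextendible product bases.** A 1-lock is the real analogue of a bipartite unextendible product basis (Bennett et al., 1999; DiVincenzo et al., 2003). Over $\mathbb C$, their minimum sizes are known (Alon & Lovász, 2001; Chen & Johnston, 2015). The standard families do not exclude rank two:

- Tile constructions with one stopper state leave a combination of two rectangle indicators, which has rank at most two.
- Over $\mathbb C$, excluding rank two takes at least $2(o+i-2)$ constraints (Cubitt et al., 2008), which rules out families of size close to $o+i$.
- A tensor product inherits the escape matrices of each factor, tensored with any rank-one matrix.

Li (2026) strengthens unextendibility in another direction, by excluding product vectors across every bipartition of a multipartite system.

**Subspaces of high rank.** Without orthogonality, $\rho(o+i-\rho)$ rank-one matrices suffice to block rank $\rho$ (Forbes & Shpilka, 2012). Over $\mathbb C$ this count is optimal (Cubitt et al., 2008). Johnston et al. (2022) give certificates that a subspace contains no low-rank vector. Johnston & Lovitz (2026) construct states with positive partial transpose and Schmidt number $n-O(\sqrt n)$. We do not improve that bound. Corollary 2 concerns two different requirements: the kernel has an orthonormal product basis, and the entire range is free of low-rank vectors.

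**Sources of the techniques.** For $q=2$, our orthogonality pattern is that of the three-qubit Shifts basis (Bennett et al., 1999), with two of the qubits replaced by large bipartite systems. Alon & Lovász (2001) introduced the use of general-position orthogonal representations for unextendible bases, and our tags follow them. Proposition S3 is a two-sided relative of subspace designs and lossless rank condensers (Guruswami & Kopparty, 2016; Forbes & Guruswami, 2015). Confining an array to a few rows and columns is a theme of robust testing for tensor codes (Kalachev & Panteleev, 2022). The product rule in Proposition S4 extends the rank-one result of DiVincenzo et al. (2003).

## C FORMAL PROOFS AND THEORETICAL SETUP

### C.1 Setup and Standard Results

We use the following theorem of Lovász et al. (1989). *If a graph on $s$ vertices is $(s-k)$-connected, its vertices can be assigned vectors in $\mathbb R^k$ so that nonadjacent vertices receive orthogonal vectors and any $k$ of the vectors are linearly independent.*

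We also use standard facts about semialgebraic dimension (van den Dries, 1998, Ch. 4). Polynomial maps do not increase dimension. A semialgebraic set with fibers of dimension at most $d_1$ over a base of dimension $d_2$ has dimension at most $d_1+d_2$. A semialgebraic set of positive codimension has measure zero. The $s\times s'$ matrices of rank $r$ have dimension $r(s+s'-r)$.

**Proposition S1 (Tags and bases).** *Tags as in Sec. 2.2 exist. With probability one, any $m$ of the vectors $e_a$ are linearly independent, and so are any $m'$ of the vectors $e'_b$.*

*Proof.* Consider the graph on $[q]^2$ in which two pairs are adjacent when they agree in one coordinate. Nonadjacent vertices $(\alpha,\beta)$ and $(\alpha',\beta')$ are joined by the following internally disjoint paths:

- one through $(\alpha,\beta')$ and one through $(\alpha',\beta)$;
- one through $(\alpha,\beta''),(\alpha',\beta'')$ for each $\beta''\notin\{\beta,\beta'\}$;
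- one through $(\alpha'',\beta),(\alpha'',\beta')$ for each $\alpha''\notin\{\alpha,\alpha'\}$.

The graph is therefore $(2q-2)$-connected. Since $q^2-k=2q-2$, the cited theorem gives the tags after normalization.

Now select $m$ row labels. The selected vectors in each class span a uniformly random subspace. These subspaces are independent and their dimensions add up to $m$, so their sum is direct almost surely. There are finitely many selections. The same argument applies to columns. □

*Proof of Proposition 1.* Atoms within a cell are orthonormal by definition. Take distinct cells $(a,b)$ and $(a',b')$. If both classes differ, their tags are orthogonal. Otherwise, by symmetry, assume $\alpha(a)=\alpha(a')$.

- If $a\ne a'$, then $e_a\perp e_{a'}$.
- If $a=a'$ and $\beta(b)=\beta(b')$, then $b\ne b'$ and $e'_b\perp e'_{b'}$.
- If $a=a'$ and $\beta(b)\ne\beta(b')$, then $P_{ab}P_{ab'}=0$, so $V_{ab}\perp V_{ab'}$.

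There are $q^2mm'$ cells with $h^2$ atoms each, for a total of $mm'p^2=oi/k$. □

### C.2 Localization: No Long Matching

**Proposition S2 (Cost of one cell).** *Let $f\in\mathbb R^{p\times p}$ have rank $r\ge1$. The pairs $(X,Y)\in(\mathbb R^{h\times p})^2$ with $XfY^\top=0$ form a set of codimension at least $\rho+r\rho/q$.*

*Proof.* Write $f=UV^\top$, where $U,V\in\mathbb R^{p\times r}$ have full column rank. The linear map $(X,Y)\mapsto(M,M')=(XU,YV)$ is onto $(\mathbb R^{h\times r})^2$. It therefore suffices to bound the codimension of the condition $MM'^\top=0$.

The matrices $M$ of rank $s\le\min(h,r)$ have codimension $(h-s)(r-s)$. Each imposes $hs$ independent linear conditions on $M'$. This stratum thus has codimension

$$c=(h-s)(r-s)+hs=hr-s(r-s).$$

First, $s(r-s)\le h(r-1)$, so $c\ge h$. Second, $r\le p$ and $s\le h\le p/2$, so

$$s(r-s)\le rs(1-s/p)\le rh(1-h/p)=rh(1-1/q).$$

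Hence $c\ge rh/q$. Averaging the two bounds and using $h=2\rho$ gives the claim. □

**Proposition S3 (No long matching).** *With probability one, there do not exist distinct row labels $a_1,\dots,a_K$, distinct column labels $b_1,\dots,b_K$, and nonzero matrices $f_1,\dots,f_K\in\mathbb R^{p\times p}$ such that*

$$\dim\operatorname{span}\{f_j\}\le\rho\qquad\text{and}\qquad P_{a_jb_j}f_jQ_{a_jb_j}=0\ \text{ for all }j .$$

*Proof.* There are finitely many ordered choices of labels, so fix one. Since the labels are distinct, the ranges of the $2K$ projections are independent and uniformly distributed $h$-dimensional subspaces. We may represent them as the row spaces of independent Gaussian matrices $X_j,Y_j\in\mathbb R^{h\times p}$. The conditions become $X_jf_jY_j^\top=0$. As all orderings are considered, we may assume that the ranks $r_j=\operatorname{rank}f_j$ are nondecreasing.

*Choosing a prefix.* Put $C=4q^2$, so that $K=C\rho$, and let $d_j=\dim\operatorname{span}\{f_1,\dots,f_j\}$. Let $\ell$ be the least index with $\ell\ge Cd_\ell$. It exists because $K\ge Cd_K$, and it exceeds 1 because $d_1=1$. Put $d=d_\ell$. Minimality gives $\ell-1<Cd_{\ell-1}\le Cd$, so $\ell=Cd$.

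Let $1=j_1<\dots<j_d\le\ell$ be the indices at which $d_j$ increases. For $s\ge2$, minimality also gives $j_s-1<C(s-1)$. Thus $j_s\le C(s-1)+1$ for every $s$, and $r_{j_s}$ is at most each of the $C$ ranks $r_j$ with $C(s-1)<j\le Cs$. Summing over $s$,

$$\sum_{j\le\ell}r_j\;\ge\;C\sum_{s\le d}r_{j_s}. \tag{3}$$

*Counting dimensions.* Fix $\ell$, $d$, the indices $j_s$ and the ranks $r_j$, subject to (3). There are finitely many possibilities. The tuple $(f_1,\dots,f_\ell)$ is determined by the $d$ matrices $f_{j_s}$ and at most $\ell d$ coefficients. These tuples therefore form a semialgebraic set of dimension at most

$$\sum_s r_{j_s}(2p-r_{j_s})+\ell d\;<\;2p\sum_s r_{j_s}+\ell\rho .$$

For each tuple, Proposition S2 and (3) show that the compatible $(X_j,Y_j)_{j\le\ell}$ have codimension at least

$$\ell\rho+\frac\rho q\sum_{j\le\ell}r_j\;\ge\;\ell\rho+4q\rho\sum_s r_{j_s}\;=\;\ell\rho+2p\sum_s r_{j_s}.$$

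This codimension exceeds the dimension of the set of tuples. The $(X_j,Y_j)_{j\le\ell}$ compatible with some tuple therefore have measure zero. □

### C.3 Proof of Rank Lock-Out

*Proof of Theorem A.* Fix bases and splittings for which Propositions S1 and S3 hold. Since $k\ge2$, Proposition 1 shows that $\mathcal F$ is incomplete. Let $Z$ have rank at most $\rho$ and be orthogonal to $\mathcal F$. We show that $Z=0$.

View $Z$ as the trilinear map

$$Z(x,y,w)=Z^\top(x\otimes y\otimes w)\in\mathbb R^{p\times p}.$$

Its values lie in a space $F$ of dimension at most $\rho$. Put $z_{ab}=Z^\top u_{ab}$. Orthogonality to the cell $(a,b)$ means that

$$P_{ab}\,z_{ab}\,Q_{ab}=0. \tag{4}$$

Expanding $x$ and $y$ in the orthonormal bases of classes $\alpha$ and $\beta$ gives

$$Z(x,y,w_{\alpha\beta})=\sum_{\alpha(a)=\alpha}\ \sum_{\beta(b)=\beta}\langle x,e_a\rangle\langle y,e'_b\rangle\,z_{ab}. \tag{5}$$

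*Step 1: few rows and columns.* Take a maximal set of cells with $z_{ab}\ne0$, no two of which share a row label or a column label. By (4) and Proposition S3, it has fewer than $K$ cells. Let $\Sigma$ and $\Sigma'$ be its sets of row and column labels. Maximality gives

$$z_{ab}=0\quad\text{if }a\notin\Sigma\text{ and }b\notin\Sigma'. \tag{6}$$

Put $E=\operatorname{span}\{e_a:a\in\Sigma\}$ and $E'=\operatorname{span}\{e'_b:b\in\Sigma'\}$. Both spanning sets are linearly independent. Let $(x_a)_{a\in\Sigma}$ and $(y_b)_{b\in\Sigma'}$ be their dual bases in $E$ and $E'$.

*Step 2: only $E$ and $E'$ matter.* We claim that

$$Z(x,y,\cdot)=0\quad\text{if }x\perp E\text{ or }y\perp E'. \tag{7}$$

Let $x\perp E$. If also $y\perp E'$, every summand of (5) vanishes by (6), for every tag. Now let $y=y_b$ with $b\in\Sigma'$. Every summand of (5) still vanishes whenever $\beta\ne\beta(b)$. This covers $q(q-1)\ge k$ tags, which span $\mathbb R^k$. So $Z(x,y,\cdot)=0$ in both cases, and these choices of $y$ span $\mathbb R^{m'}$. The argument for $y\perp E'$ is symmetric.

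*Step 3: one-sided vanishing.* We claim that

$$P_{ab}z_{ab}=0\ \text{ if }b\notin\Sigma',\qquad z_{ab}Q_{ab}=0\ \text{ if }a\notin\Sigma. \tag{8}$$

Fix a row label $a$, of class $\alpha$, and a column class $\beta$. For $b$ in that class, put $g_b=P_a^\beta z_{ab}$, and let $B=\{b:g_b\ne0\}$. The matrices $g_b$ lie in $P_a^\beta F$, which has dimension at most $\rho$. They satisfy $g_bQ_b^\alpha=0$ by (4).

If $|B|\ge K$, pair $K$ of these labels $b$ with distinct row labels $a'$ of class $\alpha$. Each pair satisfies $P_{a'b}g_bQ_{a'b}=0$, contradicting Proposition S3. Hence $|B|<K$.

Each entry of the matrix $P_a^\beta Z(e_a,y,w_{\alpha\beta})$ is a linear function $\langle\xi,y\rangle$ of $y$. By the definition of $B$, the vector $\xi$ lies in the span of $\{e'_b:b\in B\}$. By (7), it also lies in $E'$. Since $|B\cup\Sigma'|<2K\le m'$, the vectors indexed by $B\cup\Sigma'$ are linearly independent. Thus $\xi$ lies in the span of those indexed by $B\cap\Sigma'$.

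It follows that $\xi\perp e'_b$ for every $b\notin\Sigma'$ of class $\beta$. This proves the first half of (8). The second half is symmetric.

*Step 4: counting tags.* Suppose $Z\ne0$. By (7), there are $a_0\in\Sigma$ and $b_0\in\Sigma'$ with $Z(x_{a_0},y_{b_0},\cdot)\ne0$. The projections of each splitting sum to the identity. Hence there are $\alpha_1,\beta_1\in[q]$ for which the linear map

$$L(w)=P_{a_0}^{\beta_1}\,Z(x_{a_0},y_{b_0},w)\,Q_{b_0}^{\alpha_1}$$

is nonzero. Call $(\alpha,\beta)$ *hidden* if $\alpha=\alpha(a_0)$ and $\beta\ne\beta_1$, or if $\beta=\beta(b_0)$ and $\alpha\ne\alpha_1$. At most $2(q-1)$ pairs are hidden.

Take a pair that is not hidden and expand $L(w_{\alpha\beta})$ using (5). A summand has a nonzero coefficient only if $a=a_0$ or $a\notin\Sigma$, and also $b=b_0$ or $b\notin\Sigma'$. There are four cases.

- If $a\notin\Sigma$ and $b\notin\Sigma'$, the summand vanishes by (6).
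- If $a=a_0$ and $b\notin\Sigma'$, then $\beta=\beta_1$, so $P_{a_0}^{\beta_1}=P_{ab}$. The summand vanishes by (8).
- If $a\notin\Sigma$ and $b=b_0$, then $\alpha=\alpha_1$, so $Q_{b_0}^{\alpha_1}=Q_{ab}$. The summand vanishes by (8).
- If $a=a_0$ and $b=b_0$, both identifications hold. The summand vanishes by (4).

So $L$ vanishes on at least $q^2-2(q-1)=k$ tags. These span $\mathbb R^k$, a contradiction. Therefore $\mathcal F$ is a $\rho$-lock.

*Sharpness.* Fix a cell $(a,b)$ and a class $\beta_1\ne\beta(b)$. Take nonzero vectors $v_1\in\operatorname{range}P_a^{\beta_1}$ and $v_2\in\operatorname{range}Q_b^{\alpha(a)}$. Let $Z_0$ be the rank-one matrix with left vector $u_{ab}$ and right vector $v_1v_2^\top$.

The left vector $u_{ab}$ is orthogonal to $u_{a'b'}$ unless $a'=a$ or $b'=b$. Among the remaining cells, the choice of $v_1,v_2$ leaves only the cells $(a,b')$ with $\beta(b')=\beta_1$. Subtract from $Z_0$ its projections onto those cells. The result is orthogonal to $\mathcal F$, and its row space lies in $\{v_1v^\top:v\in\mathbb R^p\}$. Its rank is therefore at most $p=2q\rho$. It is nonzero because all subtracted left vectors carry the tag $w_{\alpha(a)\beta_1}$, which is not parallel to the tag of $u_{ab}$. □

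### C.4 Capacity Bounds

**Proposition S4 (Combining families).**

1. *Partition a layer into submatrices and place in each a family that blocks rank $\rho$. Their union blocks rank $\rho$.*
2. *If $\mathcal F$ and $\mathcal G$ block rank $\rho$, so does $\{A\otimes B:A\in\mathcal F,B\in\mathcal G\}$.*

*Proof.* Both constructions give orthonormal atoms. Part 1 holds because passing to a submatrix cannot increase rank.

For part 2, let $Z$ have rank at most $\rho$ and be orthogonal to every $A\otimes B$. Contracting its second factor with $B=uv^\top\in\mathcal G$ gives $(I\otimes u^\top)Z(I\otimes v)$. This matrix has rank at most $\rho$ and is orthogonal to $\mathcal F$, so it is zero. Hence each block of $Z$ obtained by fixing the indices of the first factor is orthogonal to $\mathcal G$. Each such block has rank at most $\rho$, so it is zero too. □

In particular, any unused submatrix can be *padded* with its matrix units.

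*Proof of Theorem B.* For the lower bound, the matrices supported on the first $\rho$ columns form a space of dimension $\rho o$. Fewer than $\rho o$ linear conditions leave a nonzero member of it. Using rows gives $\rho i$.

*One strip.* Let $q\ge2$ and $o\ge64q^6\rho^2$. We show that

$$N_\rho(o,4q^2\rho^2)\le9\rho^2o. \tag{9}$$

Take $m=8q^2\rho$ and $m'=\lfloor o/(km)\rfloor$. Since $k\le q^2$, we have $km^2\le o$, and so $m'\ge m$. Apply Theorem A to the first $kmm'$ rows. This uses at most $4q^2\rho^2o/k\le8\rho^2o$ atoms, because $q^2\le2k$. Fewer than $km\le o/m$ rows remain, and padding them uses at most $\rho o/2$ atoms. This proves (9).

*All columns.* Let $q_*=\lfloor(o/(64\rho^2))^{1/6}\rfloor$. Then $q_*\ge2$ and $q_*\ge\frac13(o/\rho^2)^{1/6}$. Cut off as many strips of width $4q_*^2\rho^2$ as possible. By (9), they use at most

$$\frac{9oi}{4q_*^2}\le21\rho^{2/3}o^{2/3}i$$

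atoms. The number of remaining columns is $4\rho^2M+r$, with $M<q_*^2$ and $r<4\rho^2$.

By Lagrange's theorem, $M=q_1^2+\dots+q_4^2$. Apply (9) to a strip of width $4q_j^2\rho^2$ when $q_j\ge2$, and pad the strip when $q_j=1$. Pad the last $r$ columns as well. These steps use at most $40\rho^2o$ atoms.

Since $i\ge16\rho^2$, at least one strip can be taken from (9). Indeed, if no strip of parameter $q_*$ fits, then $M\ge4$, and the representation can be chosen with some $q_j\ge2$. The union is therefore incomplete, and it is a $\rho$-lock by Proposition S4.

*The three cases.* Part 1 follows from $\rho^2n\le\rho^{2/3}n^{5/3}$. Part 2 follows from $i\le o^{1/3}$, and its hypotheses imply $o\ge4096\rho^2$.

For part 3, put $n_2=\lfloor n^{1/4}\rfloor\ge16\rho^2$ and $n_1=\lfloor n/n_2\rfloor\ge n_2^3$. Part 2 gives a lock in $\mathbb R^{n_1\times n_2}$ of size at most $61\rho^2n_1$. Its product with its transpose is a lock in a square layer of side $n_1n_2$. Fewer than $n_2$ rows and columns remain to be padded. Since $n_1\le2n^{3/4}$, the total is at most $(61\rho^2n_1)^2+2nn_2=O(\rho^4n^{3/2})$. □

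### C.5 Proofs of the Consequences

*Proof of Corollary 1.* Draw $x,y$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. For a unit vector $u$, Hoeffding's inequality gives

$$\Pr\Big(|\langle u,x\rangle|>\sqrt{2\ln(5N)/n}\Big)\le\frac{2}{5N}.$$

Take a union bound over the $2N$ left and right factors of the lock. With positive probability, $D^*=xy^\top$ has inner product at most $2\ln(5N)/n=\eta/\sqrt N$ in absolute value with every member. This proves part 1. It also shows that the projection of $D^*$ onto the span of the lock has norm at most $\eta$.

For part 2, take $d=D^*$ and $\gamma=0$. For part 3, the lock forces $R=0$. The adapter then lies in the span of the lock, so its distance from $D^*$ is at least $\sqrt{1-\eta^2}$.

Finally, $\sqrt N/n\le\sqrt{61}\,(\rho^2/n)^{1/6}$ and $N<n^2$. For $\rho\le\sqrt n/\ln^4n$, this gives $\eta=O(\ln^{-1/3}n)$. □

*Proof of Corollary 2.* Take a real $2\rho$-lock from Theorem B. If a complex matrix $Z$ of rank at most $\rho$ is orthogonal to it, then so are the real and imaginary parts of $Z$. Each has rank at most $2\rho$, so both vanish. □

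**Proposition S5 (Reaching a lock).** *Consider Algorithm 1 of COLORS, with initial basis size $c_0\ge1$, cap $c_{\max}\ge c_0$ and promotion threshold at most 1. Assume that training returns a task's target exactly whenever that target meets the current rank and orthogonality constraints. Pad any $\rho$-lock with $c_{\max}$ extra rows and columns. Some task stream ends with the basis at its cap and with the atoms and nonzero residuals forming exactly the padded lock.*

*Proof.* Let $E_{jj}$, for $j\le c_{\max}$, be the diagonal matrix units in the added rows and columns. Present $\sum_{j\le c_0}jE_{jj}$ first. Its singular pairs become the initial atoms, and its residual is zero.

Next present $E_{jj}$ for $j=c_0+1,\dots,c_{\max}$. Each is the only nonzero residual when it arrives, and its left factor is orthogonal to all earlier left factors. It is therefore the candidate atom, accounts for all residual energy, and is promoted.

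The basis is now at its cap. Present the remaining members of the padded lock one at a time. Each has rank one and is orthogonal to the current memory, so it is stored unchanged as a residual. □
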